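\documentclass{article}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\plim}{Q_{\mathrm{lim}}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Wd}{W^{\mathrm{dy}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Sequential Monte-Carlo testing by betting at the optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte-Carlo test compares an observed statistic with resampled copies, and it runs the risk of missing a rejection that infinitely many copies would have given. Fischer and Ramdas showed that betting yields a level-$\alpha$ test for which this resampling risk is zero whenever the limiting p-value is below a chosen $c<\alpha$. Their theorem does not bound the number of resamples, whose expectation under the null is infinite. We determine what such guarantees must cost. First, we give a closed-form strategy with zero resampling risk whose expected rejection time is optimal up to a universal factor at every limiting p-value in $[0,c]$. Second, we find the smallest expected number of resamples under the null among all level-$\alpha$ tests with risk at most $\eta$ on $[0,c]$. The formula has the exact leading constant as $\eta\to0$. It holds uniformly over $\alpha\le1/4$ and $\alpha/2\le c\le\alpha$, including the endpoint $c=\alpha$. One betting test attains it and also minimizes the worst-case number of resamples to first order. Finally, keeping a fraction $1-\epsilon$ of the power against all monotone alternatives costs of order $\log(1/\alpha)+1/\epsilon$ resamples, whereas the method of Besag and Clifford needs of order $\epsilon^{-2}\log(1/\alpha)$.
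\end{abstract}

\tableofcontents

\section{Introduction}

Let $Y_0$ be a test statistic computed from the data, and let $Y_1,Y_2,\ldots$ be its values on permuted or otherwise resampled datasets. The latter are exchangeable given $Y_0$, and we want to test
\[
H_0: Y_0,Y_1,\ldots\text{ are exchangeable.}
\]
Ties are broken by independent uniform variables attached to the statistics. Write $I_t=1$ (a loss) if $Y_t$ exceeds $Y_0$ and $I_t=0$ (a win) otherwise, and let $L_t=I_1+\dots+I_t$. By de Finetti's theorem, $L_t/t$ converges to a limiting p-value $\plim$, and given $\plim=q$ the indicators are i.i.d.\ Bernoulli$(q)$. We denote this conditional law by $\PP_q$. Under the null $\plim$ is uniform, so $\PP_{H_0}=\int_0^1\PP_q\dd q$.

A \emph{test} consists of a stopping time $\tau\in\{0,1,\ldots,\infty\}$ and a decision $\phi\in\{0,1\}$ made at time $\tau$, both based on the indicators and an independent random seed. It rejects if $\phi=1$, which requires $\tau<\infty$. It accepts if $\tau<\infty$ and $\phi=0$. With $\beta(q)=\PP_q(\phi=1)$, the test has level $\alpha$ if $\int_0^1\beta(q)\dd q\le\alpha$. For $q\le\alpha$, its \emph{resampling risk} \cite{fay2002} is $\RR_q=1-\beta(q)$.

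Fischer and Ramdas \cite[Theorem 5.3 and Corollary 5.4]{fr} proved that for every $c<\alpha$ there is a betting strategy whose level-$\alpha$ test has $\RR_q=0$ for all $q<c$. With an additional randomization they obtain risk $\eta>0$ for all $q<\alpha$ \cite[Corollary 5.5]{fr}. These results say that rejection occurs at a finite time, but they do not say when. Under the null, the expected number of permutations of both tests is infinite. We show that it stays infinite when their stop for futility is added (Proposition~\ref{prop:uniform}). Since the purpose of a sequential test is to save permutations, we ask how many are really needed.

\begin{remark}\label{rem:zero}
Every finite sequence of indicators has positive probability under $\PP_q$ for $0<q<c$. A test with zero risk can therefore never accept, and under $H_0$ it runs forever with probability at least $1-\alpha$. So there are two questions. At zero risk, how fast can we reject? At risk $\eta>0$, how small can the total cost be?
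\end{remark}

\subsection{The results at a high level}

Let $d(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Unless stated otherwise, the parameters satisfy
\begin{equation}\label{eq:range}
0<\alpha\le1/4,\qquad \alpha/2\le c\le\alpha,\qquad 0<\eta\le1/4.
\end{equation}
Let $\cT=\cT(\alpha,c,\eta)$ be the class of level-$\alpha$ tests with $\RR_q\le\eta$ for all $q\in[0,c]$. Define
\[
\lambda=\log\frac1\eta,\qquad \delta=\alpha-(1-\eta)c,\qquad K=\int_{c+\delta}^1\frac{\mathrm dq}{d(q,c)},
\]
\begin{equation}\label{eq:MN}
M=\log\frac1\alpha+\lambda K,\qquad N=\frac{\lambda}{d(c+\delta,c)}.
\end{equation}
We write $\|\tau\|_\infty$ for the largest number of permutations that a test may draw.

\begin{theorem}\label{theo:main}
\begin{enumerate}
\item[(a)] If $c<\alpha$, there is a betting strategy whose level-$\alpha$ test has zero resampling risk on $[0,c]$ and satisfies
\[
\EE_q[\tau]\le\frac{16\alpha}{(\alpha-q)^2}\log\frac{3(\alpha-q)}{\alpha-c}\qquad(0\le q\le c).
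\]
No level-$\alpha$ test with zero risk on $[0,c]$ beats this bound by more than a universal factor at any $q\le c$.
\item[(b)] As $\eta\to0$, uniformly over $\alpha$ and $c$ in \eqref{eq:range},
\[
\inf_{\cT}\EE_{H_0}[\tau]=(1+o(1))M\qquad\text{and}\qquad\inf_{\cT}\|\tau\|_\infty=(1+o(1))N.
\]
Algorithm~\ref{alg} attains both. On the whole range \eqref{eq:range}, the first infimum is within a universal factor of $M$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:dyadic}, and part (b) follows from Theorems~\ref{theo:upper} and~\ref{theo:lower}.

The formula for $M$ can be read as follows. A test in $\cT$ spends at least $(1-\eta)c$ of its level on $[0,c]$, which leaves $\delta$. Accepting at some $q>c$ takes about $\lambda/d(q,c)$ permutations, while rejecting is much cheaper near $c$. The best use of the remaining level is thus to reject on $[c,c+\delta]$ and to accept beyond it, which costs $\lambda K$. The term $\log(1/\alpha)$ is the cost of waiting for the first loss. This plan needs a strategy that rejects cheaply almost up to $c+\delta$ while using almost no level above that point. Part (a) supplies it.

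\subsection{Related work}

The closest work is \cite{fr}. We use its betting framework, its binomial mixtures and its idea of randomizing to reach $c=\alpha$. Fischer, Barry and Ramdas \cite{fbr} extend that framework to multiple testing. Besag and Clifford \cite{bc} stop after a fixed number of losses, and we compare with their method in Section~\ref{sec:compare}.

Gandy \cite{gandy} bounds the resampling risk on both sides of $\alpha$, which forces an infinite expected cost under a uniform $\plim$. As in \cite{fr}, we control the level exactly and count only missed rejections as risk. Tests with finite cost are given in \cite{fkh,ghd,sa13,sa18}, and Silva and Assun\c c\~ao \cite{sa13} optimize the expected cost within a family of truncated designs. Stoepker and Castro \cite{sc} survey the area and construct anytime-valid estimates of $\plim$. We are not aware of an earlier determination of the optimal cost over all valid tests.

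Our tools come from sequential analysis, in particular Wald's inequalities \cite{wald} and mixtures over many scales \cite{robbins}. Integrals of inverse divergences such as $K$ are familiar from the asymptotic Bayes theory with a fixed indifference zone \cite{schwarz,ks}. Chernoff \cite{chernoff} and Lai \cite{lai} treat shrinking or absent zones, and our scale-dependent thresholds are in the spirit of Lai's boundary. Expected rejection times of mixture tests are studied in \cite{pollak,arr,orabona}, where the error is bounded under each i.i.d.\ null law. In our problem the level constrains only the \emph{integral} of $\beta$. This constraint produces the cut-off $c+\delta$, also when $c=\alpha$. Uniformity in $\alpha$, which matters under multiplicity corrections, produces the additional term $\log(1/\alpha)$.

\subsection{Outline and contributions}

Section~\ref{sec:tools} collects some tools. Section~\ref{sec:dyadic} introduces the strategy with zero risk, and Section~\ref{sec:futility} adds a second gambler who decides when to give up. Section~\ref{sec:lower} proves the matching lower bounds and extends the optimality to alternatives and to tests that see the raw statistics. Section~\ref{sec:power} treats the loss of power. Section~\ref{sec:compare} shows that the uniform working prior and the Besag-Clifford method fall short of these costs.

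\section{Binomial wealth and Wald's inequalities}\label{sec:tools}

Throughout, $C$ is a universal positive constant that may change from line to line. Let $\Lambda_t(p)=p^{L_t}(1-p)^{t-L_t}$, which is log-concave in $p$. The binomial strategy of \cite{fr} has wealth
\[
W_t^p=(t+1)\binom{t}{L_t}\Lambda_t(p)=\frac{\Lambda_t(p)}{\int_0^1\Lambda_t(r)\dd r}.
\]
This is the likelihood ratio of $\PP_p$ to $\PP_{H_0}$. Hence every average of $W^p_t$ over a probability distribution on $p$ (a working prior) is a nonnegative martingale under $H_0$ with initial value one. By Ville's inequality, rejecting when it reaches $1/\alpha$ gives a level-$\alpha$ test. Moreover $\int_0^aW_t^p\dd p=1-\Bin(L_t;t+1,a)$, where $\Bin$ is the binomial distribution function \cite[Proposition 5.2]{fr}.

\begin{lemma}[Wald]\label{lem:wald}
\begin{enumerate}
\item[(a)] Consider a random walk started at zero whose i.i.d.\ increments have mean $\mu>0$ and are at most $s$. The first time it is at least $G>0$ has expectation at most $(G+s)/\mu$.
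\item[(b)] Let $\EE_q[\tau]<\infty$ and $p\in(0,1)$. If $A\subseteq\{\tau<\infty\}$ is determined at time $\tau$, then
\[
d(q,p)\,\EE_q[\tau]\ge d\big(\PP_q(A),\PP_p(A)\big)\ge\PP_q(A)\log\frac1{\PP_p(A)}-\log2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Wald's identity to the passage time truncated at $n$, where the walk is at most $G+s$, and let $n\to\infty$. In (b), the left side equals $\EE_q[\log(\Lambda_\tau(q)/\Lambda_\tau(p))]$ by Wald's identity. Jensen's inequality on $A$ and on $\{\tau<\infty\}\setminus A$ gives the first bound. The second holds because binary entropy is at most $\log2$.
\end{proof}

We use the identity $d(q,p)=\int_p^q\frac{q-s}{s(1-s)}\dd s$ and the elementary bounds
\begin{equation}\label{eq:kl}
\frac{(q-p)^2}{2\max(p,q)}\le d(q,p)\le\frac{(q-p)^2}{p(1-p)},\qquad q(u-1)\le d(q,c)\le qu\quad(q\ge c).
\end{equation}
Here and below $u=u(q)=\log(q/c)$, and we put $U=\log(1/c)$. The range \eqref{eq:range} implies
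\[
\lambda>1,\qquad\eta c\le\delta\le5c/4,\qquad c+2\delta\le\min(1/2,7c/2).
\]

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] On $(0,2\delta]$, the function $x\mapsto d(c+x,c)/x^2$ is nonincreasing and lies between $1/(7c)$ and $1/c$.
\item[(b)] We have $K\ge c/(2\delta)\ge2/5$ and $K\ge\log U$.
\item[(c)] Moving the lower limit of the integral $K$ by $\theta\delta$ within $[c+\delta/2,c+2\delta]$ changes its value by at most $28\theta c/\delta\le56\theta K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $d(c+x,c)/x^2=\int_0^1\frac{1-v}{(c+vx)(1-c-vx)}\dd v$. On $[c,c+2\delta]$, the function $s(1-s)$ increases and lies between $3c/4$ and $7c/2$. This proves (a). It follows that $K\ge\int_\delta^{2\delta}cx^{-2}\dd x=c/(2\delta)$. By \eqref{eq:kl} and $\log(1+\delta/c)<1$, we also have $K\ge\int_1^U\mathrm du/u$. For (c), part (a) bounds the integrand by $28c/\delta^2$ on the given interval.
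\end{proof}

\section{The dyadic mixture strategy}\label{sec:dyadic}

In this section we allow all $0<c<\alpha\le1/2$ and write $g=\alpha-c$ for the gap. The strategy of \cite{fr} uses a uniform working prior. We add small atoms to such a prior at distances $g,2g,4g,\ldots$ below $\alpha$.

\subsection{Closed-form wealth and zero resampling risk}

Let $a=\alpha-g/2$, and for $j\ge0$ let $r_j=\max(\alpha-2^jg,0)$ and $w_j=2^{-j-2}g$. The \emph{dyadic mixture strategy} with parameters $(\alpha,c)$ has wealth
\begin{equation}\label{eq:dyadic}
\Wd_t=\frac1\alpha\Big(1-\Bin(L_t;t+1,a)+\sum_{j\ge0}w_jW_t^{r_j}\Big).
\end{equation}
Since $a+\sum_jw_j=\alpha$, this is a binomial mixture. After the atoms at zero are merged, the sum has at most $2+\log_2(\alpha/g)$ terms. Rejecting at $\rho=\inf\{t:\Wd_t\ge1/\alpha\}$ is a level-$\alpha$ test.

\begin{theorem}\label{theo:dyadic}
For every $q\in[0,c]$, the dyadic mixture strategy has zero resampling risk and
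\begin{equation}\label{eq:rho}
\EE_q[\rho]\le\frac{16\alpha}{(\alpha-q)^2}\log\frac{3(\alpha-q)}{g}.
\end{equation}
In particular, $\int_0^c\EE_q[\rho]\dd q\le34\alpha/g$. Moreover, $\rho\le t$ whenever $t\ge12\alpha/g^2$ and $L_t\le ct$.
\end{theorem}
\begin{proof}
Because $\int_0^1W^p_t\dd p=1$, the event $\Wd_t\ge1/\alpha$ is the same as $\sum_jw_j\Lambda_t(r_j)\ge\int_a^1\Lambda_t(p)\dd p$. Suppose that for some $j$,
\begin{equation}\label{eq:suff}
\Lambda_t(r_j)\ge4^{j+1}\Lambda_t(a).
\end{equation}
Then $\log\Lambda_t$ drops by more than one between $r_j$ and $a$, and $a-r_j\le2^jg$. Concavity gives $\Lambda_t(p)\le\Lambda_t(a)\exp(-(p-a)/(2^jg))$ for $p\ge a$. Therefore
\begin{equation}\label{eq:tail}
\int_a^1\Lambda_t(p)\dd p\le2^jg\,\Lambda_t(a)\le w_j\Lambda_t(r_j),
\end{equation}
so \eqref{eq:suff} implies $\rho\le t$.

Fix $q\le c$ and put $\Delta=\alpha-q$ and $R=\Delta/g\ge1$. Choose $j$ such that $y=2^jg$ lies in $(\Delta/2,\Delta]$. Then $r_j=\alpha-y\ge q$ and $a\ge\alpha-y/2$. Under $\PP_q$, the random walk $\log(\Lambda_t(r_j)/\Lambda_t(a))$ has increments at most $\log2$ and drift
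\[
\int_{r_j}^a\frac{p-q}{p(1-p)}\dd p\ge\frac1\alpha\int_{\alpha-y}^{\alpha-y/2}(p-q)\dd p=\frac{y(\Delta-3y/4)}{2\alpha}\ge\frac{\Delta^2}{8\alpha}.
\]
Since $\log4^{j+1}+\log2\le\log(8R^2)\le2\log(3R)$, Lemma~\ref{lem:wald}(a) proves \eqref{eq:rho}. Hence $\rho$ is finite almost surely and the risk is zero. The integral bound follows from $16\int_1^\infty R^{-2}\log(3R)\dd R=16(1+\log3)<34$.

Finally, if $L_t\le ct$, then $\log(\Lambda_t(c)/\Lambda_t(a))\ge t\,d(c,a)\ge tg^2/(8\alpha)$. For $t\ge12\alpha/g^2$ this exceeds $\log4$, which is \eqref{eq:suff} for $j=0$.
\end{proof}

\subsection{The rejection time is optimal}

The next bound applies even to a test that was designed for one known value of $q$. It completes the proof of Theorem~\ref{theo:main}(a).

\begin{proposition}\label{prop:zero}
Let $c\ge\alpha/2$. Every level-$\alpha$ test with zero resampling risk on $[0,c]$ satisfies
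\[
\EE_q[\tau]\ge\frac{\alpha}{18(\alpha-q)^2}\log\frac{3(\alpha-q)}g\qquad(0\le q\le c).
\]
\end{proposition}
\begin{proof}
Let $\Delta$ and $R$ be as above, and assume $\EE_q[\tau]<\infty$. Zero risk leaves $\int_c^1\beta\le g$. The interval $[c,\alpha+\Delta/2]$ has length $g(1+R/2)$, so it contains a point $p$ with $\beta(p)\le1/(1+R/2)$. Since $\alpha/2\le p\le3\alpha/2$, we have $p(1-p)\ge3\alpha/8$, and \eqref{eq:kl} gives $d(q,p)\le6\Delta^2/\alpha$. As $\beta(q)=1$, Lemma~\ref{lem:wald}(b) with $A=\{\phi=1\}$ yields $d(q,p)\EE_q[\tau]\ge\log(1+R/2)$. It remains to note that $(1+R/2)^3\ge27R/8\ge3R$.
\end{proof}

\section{Stopping for futility by betting}\label{sec:futility}

We return to the range \eqref{eq:range} and allow risk $\eta$. Put
\[
\gamma=\tfrac14\lambda^{-1/3},\qquad b=c+(1-2\gamma)\delta,\qquad\alpha'=c+(1-\gamma)\delta.
\]
A first gambler plays the dyadic mixture strategy with parameters $(\alpha',b)$, whose gap is $\gamma\delta$. Let $\rho$ be the time at which this wealth reaches $1/\alpha'$. If $\alpha'>\alpha$, an initial coin toss pays for the excess level. This is the stochastic rounding of \cite[Section 5.4]{fr}, carried out at time zero.

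A second gambler bets against the statement $\plim\le c$. With $p_j=c+(1+\gamma)^j(b-c)$, this gambler's wealth is
\[
V_t=\sum_{j\ge0:\,p_j<1}\frac1{(j+1)(j+2)}\,\frac{\Lambda_t(p_j)}{\Lambda_t(c)}.
\]
We give up at time $\sigma=\inf\{t:V_t\ge1/(\gamma\eta)\}$.

\begin{algorithm}
\caption{The dyadic mixture strategy with a second gambler for futility}\label{alg}
\textbf{Input:} Level $\alpha$, threshold $c$, risk $\eta$ and statistics $Y_0,Y_1,\ldots$\\
\textbf{Output:} A decision.
\begin{algorithmic}[1]
\State With probability $1-\min(1,\alpha/\alpha')$, \Return accept
\For{$t=1,2,\ldots$}
\State Reveal $I_t$ and update $L_t$
\State Compute $V_t$, and compute $\Wd_t$ from \eqref{eq:dyadic} with parameters $(\alpha',b)$
\If{$\Wd_t\ge1/\alpha'$} \Return reject
\ElsIf{$V_t\ge1/(\gamma\eta)$} \Return accept
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo:upper}
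On the range \eqref{eq:range}, Algorithm~\ref{alg} belongs to $\cT$ and satisfies
\[
\EE_{H_0}[\tau]\le(1+C\lambda^{-1/3})M,\qquad\|\tau\|_\infty\le(1+C\lambda^{-1/3})N.
\]
\end{theorem}
\begin{proof}
\emph{Level and risk.} The level is at most $\min(1,\alpha/\alpha')\alpha'\le\alpha$. We have
\[
\alpha'-\alpha=\eta c-\gamma\delta\le(1-\gamma)\eta c\le(1-\gamma)\eta\alpha',
\]
so the coin accepts with probability at most $(1-\gamma)\eta$. For $p>c$, the expression $qp/c+(1-q)(1-p)/(1-c)$ increases in $q$ and equals one at $q=c$. Thus for $q\le c$, the process $V_t$ is a nonnegative $\PP_q$-supermartingale with $V_0\le1$, and $\PP_q(\sigma<\infty)\le\gamma\eta$. Since $\rho$ is finite $\PP_q$-almost surely, $\RR_q\le\eta$.

\emph{Cost above $b$.} Let $q\in[b,1)$ and let $j$ be the largest index with $p_j\le q$. The function $p\mapsto d(q,c)-d(q,p)$ is concave, vanishes at $c$ and equals $d(q,c)$ at $q$. Hence the walk $\log(\Lambda_t(p_j)/\Lambda_t(c))$ has drift
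\begin{equation}\label{eq:drift}
d(q,c)-d(q,p_j)\ge\frac{p_j-c}{q-c}\,d(q,c)\ge\frac{d(q,c)}{1+\gamma}.
\end{equation}
Its increments are at most $u$. Because $b-c\ge\eta c/2$, we have $(1+\gamma)^j\le2e^{\lambda+u}$, and so $j+2\le6(\lambda+u)/\gamma$. The time $\sigma$ has occurred once the walk reaches
\[
G=\log\frac{(j+1)(j+2)}{\gamma\eta}\le\lambda+\log\frac{36\lambda^2}{\gamma^3}+\frac{2u}\lambda\le\lambda+C\gamma(\lambda+u).
\]
By \eqref{eq:kl}, $u/d(q,c)\le1/q+1/d(q,c)$. Together with $1/\lambda\le4\gamma$, Lemma~\ref{lem:wald}(a) gives
\begin{equation}\label{eq:sigma}
\EE_q[\sigma]\le(1+\gamma)\frac{G+u}{d(q,c)}\le(1+C\gamma)\Big(\frac\lambda{d(q,c)}+\frac1q\Big).
\end{equation}
We integrate over $[b,1]$ using Lemma~\ref{lem:K}(c), the bound $\log(1/b)\le\log(1/\alpha)+\log2$ and $K\ge2/5$. The result is at most $(1+C\gamma)M$.

\emph{Cost below $b$.} By Theorem~\ref{theo:dyadic}, Lemma~\ref{lem:K}(b) and $\alpha'\le9c/4$,
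\[
\int_0^b\EE_q[\rho]\dd q\le\frac{34\alpha'}{\gamma\delta}\le\frac{CK}\gamma\le C\gamma\lambda K.
\]
As $\tau\le\min(\rho,\sigma)$, the bound on $\EE_{H_0}[\tau]$ follows.

\emph{Worst case.} Lemma~\ref{lem:K}(a) gives $d(b,c)\ge(1-2\gamma)^2d(c+\delta,c)$ and $N\ge\lambda c/\delta^2\ge\lambda$. Put
\[
t_1=\frac{\log(2/(\gamma\eta))}{d(b,c)}\le(1+C\gamma)N,\qquad t_2=\frac{12\alpha'}{(\gamma\delta)^2}\le\frac{27N}{\gamma^2\lambda}\le C\gamma N,
\]
and let $t=\lceil\max(t_1,t_2)\rceil\le(1+C\gamma)N$. If $L_t\ge bt$, the term $j=0$ gives $V_t\ge\frac12e^{t\,d(b,c)}\ge1/(\gamma\eta)$. If $L_t\le bt$, then $\rho\le t$ by Theorem~\ref{theo:dyadic}. In both cases $\tau\le t$.
\end{proof}

\begin{remark}
For fixed $c<\alpha$ and small $\eta$ we have $\alpha'\le\alpha$, so no coin is tossed. The level does not depend on the second gambler. One may therefore resume sampling after a stop for futility, and continuing until the first gambler rejects restores zero risk on $[0,c]$.
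\end{remark}

\section{No Monte-Carlo test is cheaper}\label{sec:lower}

\subsection{Lower bounds under the null}

Besides the level, we use two properties of the tests in $\cT$:
\begin{equation}\label{eq:props}
\PP_q(\text{accept})\le\eta\quad(0\le q\le c),\qquad\int_c^1\beta(q)\dd q\le\delta.
\end{equation}

\begin{theorem}\label{theo:lower}
On the range \eqref{eq:range}, every level-$\alpha$ test with \eqref{eq:props} satisfies
\[
\EE_{H_0}[\tau]\ge\max\Big(1-\frac C{\sqrt{\log\lambda}},\frac1C\Big)M,\qquad\|\tau\|_\infty\ge(1-C\lambda^{-1/3})N.
\]
\end{theorem}
\begin{proof}
\emph{The cost of accepting.} Let $\theta=(\log2)/\lambda\le1/2$ and $\tilde\beta=\min(1,\beta/(1-\theta))$. For $q>c$, Lemma~\ref{lem:wald}(b) with $p=c$ and $A=\{\text{accept}\}$ gives
\[
d(q,c)\,\EE_q[\tau]\ge\lambda\big(1-\beta(q)-\theta\big)_+=(1-\theta)\lambda\big(1-\tilde\beta(q)\big).
\]
This is trivially true if $\EE_q[\tau]=\infty$. Put $q_0=c+(1+2\theta)\delta$. Then $\int_c^1\tilde\beta\le q_0-c$, that is, $\int_c^{q_0}(1-\tilde\beta)\ge\int_{q_0}^1\tilde\beta$. For every nonincreasing $k\ge0$ it follows that
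\[
\int_c^{q_0}(1-\tilde\beta)k\ge k(q_0)\int_{q_0}^1\tilde\beta\ge\int_{q_0}^1\tilde\beta k.
\]
Taking $k(q)=f(q)/d(q,c)$, we obtain for every nonincreasing $f\ge0$ that
\begin{equation}\label{eq:bathtub}
\int_c^1f(q)\,\EE_q[\tau]\dd q\ge(1-\theta)\lambda\int_{q_0}^1\frac{f(q)}{d(q,c)}\dd q.
\end{equation}

\emph{The cost of waiting for a loss.} Under $\PP_0$ all rounds are wins, and the test accepts with probability at most $\eta$. It rejects by time $t$ with $\PP_0$-probability at most $\alpha(t+1)$, because $t$ initial wins have probability $1/(t+1)$ under $H_0$. Hence $\PP_q(\tau>t)\ge(1-q)^t(1-\eta-\alpha(t+1))$. Summing over $t\ge0$ gives
\begin{equation}\label{eq:wait}
\EE_q[\tau]\ge\frac{1-\eta}q-\frac\alpha{q^2}\qquad(0<q<1).
\end{equation}

\emph{The bound $M/C$.} Integrating \eqref{eq:wait} over $[2\alpha,1]$ yields $\EE_{H_0}[\tau]\ge\frac18\log(1/\alpha)$. Let $K'=\int_{c+2\delta}^1\mathrm dq/d(q,c)$. With $f=1$, \eqref{eq:bathtub} yields $\EE_{H_0}[\tau]\ge\lambda K'/2$. By \eqref{eq:kl}, the interval $[c+2\delta,c+3\delta]\subset[0,1]$ contributes at least $c/(8\delta)$ to $K'$. Lemma~\ref{lem:K}(c) then gives $K\le CK'$, and the bound follows.

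\emph{Adding the two costs.} We may assume $\lambda\ge2$. Let $q_1=\min(1,c/\eta)\ge q_0$. Use \eqref{eq:bathtub} with $f$ the indicator of $[0,q_1]$. Beyond $q_1$ we have $u\ge\lambda$, and so $d(q,c)\ge qu/2$. With Lemma~\ref{lem:K}(c), this gives
\[
\int_c^{q_1}\EE_q[\tau]\dd q\ge\lambda K-CK-2\lambda\log_+(U/\lambda).
\]
Beyond $q_1$ we also have $\alpha/q\le2\eta$, so \eqref{eq:wait} gives
\[
\int_{q_1}^1\EE_q[\tau]\dd q\ge(1-3\eta)(U-\lambda)_+.
\]
Since $\min(y,1)+2\log_+y\le3\sqrt y$ for $y>0$, the two bounds add up to
\[
\EE_{H_0}[\tau]\ge(1-C/\lambda)(U+\lambda K)-3\sqrt{\lambda U}.
\]
We control the last term with Lemma~\ref{lem:K}(b). If $U\le\sqrt\lambda$, then $\sqrt{\lambda U}\le\frac52\lambda^{-1/4}\lambda K$. Otherwise $K\ge\frac12\log\lambda$, and $\sqrt{\lambda U}\le(U+\lambda K)/(2\sqrt K)$. In both cases $\sqrt{\lambda U}\le C(U+\lambda K)/\sqrt{\log\lambda}$. As $U+\lambda K\ge M$, the first claim is proved.

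\emph{Worst case.} Let $n=\|\tau\|_\infty$, $d_0=d(c+\delta,c)$ and $\zeta=\lambda^{-1/3}$. We may assume $nd_0\le\lambda$. By \eqref{eq:props}, some $q\in(c,c+(1+\zeta)\delta]$ has $\beta(q)\le1/(1+\zeta)$, and thus $\PP_q(\text{accept})\ge\zeta/2$. By Lemma~\ref{lem:K}(a), the variable $Z=\log(\Lambda_n(q)/\Lambda_n(c))$ has $\PP_q$-mean at most $(1+\zeta)^2nd_0$ and variance
\[
nq(1-q)\Big(\int_c^q\frac{\mathrm ds}{s(1-s)}\Big)^2\le\frac{Cn\delta^2}c\le C\lambda.
\]
By Chebyshev's inequality, $Z\le z:=(1+\zeta)^2nd_0+C\sqrt{\lambda/\zeta}$ with $\PP_q$-probability at least $1-\zeta/4$. Hence
\[
\eta\ge\PP_c(\text{accept})=\EE_q[e^{-Z};\text{accept}]\ge\tfrac\zeta4e^{-z}.
\]
Taking logarithms gives $nd_0\ge(1-C\zeta)\lambda$.
\end{proof}

\subsection{How fast the resampling risk can vanish}

Let $\RR^*(B)$ be the infimum of $\sup_{q\le c}\RR_q$ over level-$\alpha$ tests with $\EE_{H_0}[\tau]\le B$. The results of \cite{fr} concern $B=\infty$. We can now give the exact rate as $B$ grows. It changes sharply at $c=\alpha$.

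\begin{corol}\label{cor:rate}
Fix $\alpha$ and $c$ as in \eqref{eq:range}. As $B\to\infty$,
\[
\log\frac1{\RR^*(B)}\sim\frac{B}{\int_\alpha^1\mathrm dq/d(q,c)}\quad\text{if }c<\alpha,\qquad\RR^*(B)\sim2(1-\alpha)\frac{\log B}B\quad\text{if }c=\alpha.
\]
\end{corol}
\begin{proof}
If $c<\alpha$, then $K\to\int_\alpha^1\mathrm dq/d(q,c)$ as $\eta\to0$. If $c=\alpha$, then $\delta=\eta\alpha$ and $d(\alpha+x,\alpha)\sim x^2/(2\alpha(1-\alpha))$ as $x\to0$, so $K\sim2(1-\alpha)/\eta$. Now invert the monotone function $\eta\mapsto\inf_{\cT}\EE_{H_0}[\tau]\sim\lambda K$.
\end{proof}

The same algorithm is optimal under alternatives, without being told which one is true. For a density $f$ of $\plim$, write $\EE_f=\int_0^1f(q)\EE_q\dd q$.

\begin{corol}\label{cor:alt}
Fix $\alpha$ and $c$ as in \eqref{eq:range}. Let $f$ be a nonincreasing density that is positive at some point above $\alpha$. As $\eta\to0$, both $\inf_{\cT}\EE_f[\tau]$ and the value of $\EE_f[\tau]$ for Algorithm~\ref{alg} are asymptotic to $\lambda K_f$, where $K_f=\int_{c+\delta}^1f(q)\dd q/d(q,c)$.
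\end{corol}
\begin{proof}
Constants may depend here on $\alpha$ and $f$. Since $c+\delta\to\alpha$, there is $\kappa\in(0,1)$ such that $f\ge\kappa$ on $[c+\delta,c+(1+\kappa)\delta]$ for small $\eta$. Lemma~\ref{lem:K}(a) then gives $1/\delta=O(K_f)$. Also $f(q)\le1/q$. By Lemma~\ref{lem:K}(c), replacing the lower limit of $K_f$ by $b$ or by $q_0$ changes it by $o(K_f)$. The lower bound thus follows from \eqref{eq:bathtub}.

For the algorithm, \eqref{eq:sigma} bounds the contribution of $[b,1]$ by $(1+o(1))\lambda K_f$. The contribution of $[0,b]$ is $O(1/(\gamma\delta))=o(\lambda K_f)$. To see this, use \eqref{eq:rho} on $[0,\alpha/4]$, and use $f\le4/\alpha$ with the integral bound of Theorem~\ref{theo:dyadic} on $[\alpha/4,b]$.
\end{proof}

\subsection{The raw statistics do not help}

So far our tests see only the indicators. One might hope to save permutations by using the values $Y_t$, for example by fitting their tail. This cannot lower the worst expected cost over null distributions. We use the reduction to order-based algorithms by Ramsey's theorem, known from decision tree complexity \cite{msm}.

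\begin{proposition}\label{prop:raw}
Consider a randomized sequential test that may use $Y_0,\ldots,Y_t$ at time $t$. Suppose the following holds whenever $Y_1,Y_2,\ldots$ are i.i.d.\ from a uniform distribution $F$ on a finite set.
\begin{enumerate}
\item[(i)] If $Y_0\sim F$ independently, the test rejects with probability at most $\alpha$ and has expected duration at most $B$.
\item[(ii)] If $Y_0=y$ for a point $y$ of the set with $F([y,\infty))\le c$, it accepts with probability at most $\eta$.
\end{enumerate}
Then $B$ satisfies the lower bound on $\EE_{H_0}[\tau]$ in Theorem~\ref{theo:lower}.
\end{proposition}
\begin{proof}
Assume $B<\infty$. Let $R_t(y_0,\ldots,y_t)$ and $A_t(y_0,\ldots,y_t)$ be the probabilities, over the seed, of rejecting and of accepting by time $t$. Fix $n$. For each $t\le n$, color every $(t+1)$-subset of $\mathbb N$ by the values of $R_t$ and $A_t$ on all its orderings, rounded down to multiples of $1/n$. Repeated use of Ramsey's theorem gives an infinite $S_n\subseteq\mathbb N$ on which all these colorings are constant. On tuples of distinct elements of $S_n$, the order pattern thus determines $R_t$ and $A_t$ up to $1/n$.

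Along a diagonal subsequence of $n$, these values converge to functions $\bar R_t,\bar A_t$ of the order pattern. The limits are nondecreasing in $t$ along every path and have sum at most one. They therefore define a test. If it is still running, it rejects at time $t$ with probability $(\bar R_t-\bar R_{t-1})/(1-\bar R_{t-1}-\bar A_{t-1})$, and it accepts analogously, where $\bar R_{-1}=\bar A_{-1}=0$.

Run this test on the pattern of $(1-q,\xi_1,\xi_2,\ldots)$ with i.i.d.\ uniform $\xi_i$. That pattern can be generated from Bernoulli$(q)$ indicators without knowing $q$: insert each new loss at a uniform position among the earlier losses, and each new win among the earlier wins. We thus have a test in our sense.

Let $F_n$ be uniform on $n$ elements of $S_n$. For fixed $t$, the probability of a tie among $Y_0,\ldots,Y_t$ tends to zero. If $Y_0$ is the $\max(1,\lfloor qn\rfloor)$-th largest element, the pattern converges in law to the one just described. If $Y_0\sim F_n$, it converges to the mixture over uniform $q$. Letting first $n$ and then $t$ tend to infinity shows that the new test has level $\alpha$, has $\EE_{H_0}[\tau]\le B$, and accepts with probability at most $\eta$ for $q\le c$. It stops almost surely for almost every $q$, so $\int_0^c\beta\ge(1-\eta)c$. Hence \eqref{eq:props} holds and Theorem~\ref{theo:lower} applies.
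\end{proof}

\section{Bounding the loss of power}\label{sec:power}

With $c=\alpha$, Algorithm~\ref{alg} keeps a fraction $1-\eta$ of the power of the limiting test against \emph{every} distribution of $\plim$. For fixed $\alpha$, its cost is asymptotic to $2(1-\alpha)\eta^{-1}\log(1/\eta)$. If only monotone alternatives are of interest, the logarithmic factor can be removed. For fixed $\alpha$, the rate below is the one suggested by the Bayes theory of \cite{chernoff,lai}.

\begin{theorem}\label{theo:power}
Let $\alpha\le1/4$ and $0<\epsilon\le1/8$. Consider the level-$\alpha$ tests with $\int_0^1f\beta\ge(1-\epsilon)\int_0^\alpha f$ for every nonincreasing density $f$. The infimum of $\EE_{H_0}[\tau]$ over these tests is within a universal factor of $\log(1/\alpha)+1/\epsilon$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} In this proof put $g=\epsilon\alpha/4$, $b=\alpha-g$, $c=\alpha-2g$ and $p_j=c+2^jg$, keeping only $p_j<1$. Reject with the dyadic mixture strategy for $(\alpha,b)$. Accept at $\sigma=\min_j\sigma_j$, where $\sigma_j$ is the first time that $\Lambda_t(p_j)\ge4^{j+1}\Lambda_t(c)$.

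The concavity argument behind \eqref{eq:tail} shows that $\int_0^c\Lambda_t(q)\dd q\le2^{-j-2}g\Lambda_t(p_j)$ at $t=\sigma_j$. Summing over the paths stopped at $\sigma_j$, and then over $j$, gives $\int_0^c\PP_q(\sigma<\infty)\dd q\le g/2$. Let $k(q)=\PP_q(\sigma<\infty)$ on $[0,c]$ and $k=1$ on $(c,\alpha]$. Then $\RR_q\le k(q)$ and $\int_0^\alpha k\le\epsilon\alpha$. The function $k$ is nondecreasing, because turning a win into a loss increases each ratio $\Lambda_t(p_j)/\Lambda_t(c)$. Chebyshev's integral inequality gives $\int_0^\alpha fk\le\epsilon\int_0^\alpha f$, which proves the power guarantee.

By Theorem~\ref{theo:dyadic}, the interval $[0,b]$ contributes at most $136/\epsilon$ to the cost. For $q\ge b$, take the largest $p_j\le q$. As in \eqref{eq:drift}, the drift is at least $d(q,c)/2$, so
\[
\EE_q[\sigma]\le\frac{4\log(2(q-c)/g)+2u}{d(q,c)}.
\]
Where $u\le2$ we have $d(q,c)\ge(q-c)^2/(2e^2c)$, and the integral is at most $Cc/g\le C/\epsilon$. Where $u>2$ we have $d(q,c)\ge qu/2$, and the numerator is at most $C(\log(1/\epsilon)+u)$. This part contributes at most $C(\log(1/\epsilon)\log U+U)\le C(1/\epsilon+U)$, and $U\le\log(2/\alpha)$.

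\emph{Lower bound.} Taking $f$ uniform on $[0,\alpha]$ gives $\int_0^\alpha(1-\beta)\le\epsilon\alpha$, and hence $\int_\alpha^1\beta\le\epsilon\alpha$. So some $p\in[(1-4\epsilon)\alpha,\alpha]$ has $\beta(p)\ge3/4$. Also, the points $q\in[\alpha,(1+8\epsilon)\alpha]$ with $\beta(q)\le1/4$ have measure at least $4\epsilon\alpha$. For these $q$, Lemma~\ref{lem:wald}(b) and \eqref{eq:kl} give $\EE_q[\tau]\ge1/(C\epsilon^2\alpha)$. Thus $\EE_{H_0}[\tau]\ge1/(C\epsilon)$.

Next let $t+1\le1/(4\alpha)$. Under $\PP_0$, the test accepts by time $t$ with probability at most $\epsilon/(1-\alpha)^t\le1/6$, and it rejects by then with probability at most $\alpha(t+1)\le1/4$. Hence $\PP_{H_0}(\tau>t)\ge1/(2(t+1))$. Summing gives $\EE_{H_0}[\tau]\ge\frac12\log(1/(4\alpha))$, and the two bounds together prove the claim.
\end{proof}

\section{Comparison with existing strategies}\label{sec:compare}

\subsection{The uniform working prior}

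With a uniform working prior on $[0,b]$, the wealth is $\pi_t/b$, where $\pi_t=1-\Bin(L_t;t+1,b)$. Algorithm 3 of \cite{fr} rejects when this wealth reaches $1/\alpha$ and accepts when it falls below $\alpha$. The first part of the next result covers the values of $\alpha$ and $b$ in the experiments of \cite{fr}, where the number of permutations was additionally capped. The second part shows that retuning $b$ cannot reproduce Theorem~\ref{theo:dyadic}.

\begin{proposition}\label{prop:uniform}
\begin{enumerate}
\item[(a)] If $\alpha\le0.05$ and $0.8\alpha\le b<\alpha$, the uniform mixture with this stop for futility has $\EE_{H_0}[\tau]=\infty$.
\item[(b)] Let $\alpha\le1/2$ and $c=(1-\epsilon)\alpha$, with $\epsilon$ below a universal constant. For every $b\in[c,\alpha)$, the rejection time of the uniform mixture satisfies $\EE_c[\tau]\ge\log(1/\epsilon)/(C\alpha\epsilon^2)$.
\end{enumerate}
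\end{proposition}

The proof is in Appendix~\ref{app:uniform}. In the setting of (b), the dyadic mixture has $\EE_c[\rho]\le18/(\alpha\epsilon^2)$ by \eqref{eq:rho}.

\subsection{The Besag-Clifford method}

The Besag-Clifford test accepts at the $h$-th loss and rejects if that loss has not occurred by time $T=\lceil h/\alpha\rceil-1$. As $L_t$ is uniform on $\{0,\ldots,t\}$ under $H_0$, its cost is $\sum_{t<T}\min(1,h/(t+1))\sim h\log(e/\alpha)$ for $h\to\infty$.

Fix $c<\alpha$. By Cram\'er's theorem, its risk at $c$ is $\exp(-(1+o(1))h\,d(\alpha,c)/\alpha)$. Its cost for risk $\eta$ is therefore asymptotic to $\lambda\alpha\log(e/\alpha)/d(\alpha,c)$. For $\alpha=0.05$ and $c=0.045$, this is about $710\lambda$, while the optimum is about $20\lambda$. At $c=\alpha$, its risk tends to $1/2$. Against $\plim$ uniform on $[0,\alpha]$, its relative loss of power is that of the permutation test with $T$ permutations, which is of order $h^{-1/2}$ \cite{joeckel}. A loss of $\epsilon$ thus costs of order $\epsilon^{-2}\log(1/\alpha)$.

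\section{Discussion}

The guarantees of Fischer and Ramdas on the resampling risk can be obtained with optimal numbers of permutations. At zero risk, a few atoms in the working prior give the best rejection time up to a universal factor. At risk $\eta$, a second gambler reduces the expected cost under the null from infinity to $\log(1/\alpha)+K\log(1/\eta)$ to first order, and no valid test does better. Table~\ref{tab} summarizes the costs.

\begin{table}[h]
\centering
\small
\begin{tabular}{lccc}
\toprule
&Risk $\eta$ on $[0,c]$, $c<\alpha$&Risk $\eta$ on $[0,\alpha]$&Power loss $\epsilon$\\
\midrule
Uniform mixture (uncapped)&$\infty$&$\infty$&$\infty$\\
Besag-Clifford&$\lambda\alpha\log(e/\alpha)/d(\alpha,c)$&not attained&$\epsilon^{-2}\log(1/\alpha)$\\
This paper (optimal)&$\lambda\int_\alpha^1\mathrm dq/d(q,c)$&$2(1-\alpha)\lambda/\eta$&$\epsilon^{-1}+\log(1/\alpha)$\\
\bottomrule
\end{tabular}
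\caption{Expected number of permutations under $H_0$. The two risk columns give first-order asymptotics as $\eta\to0$ for fixed $\alpha$ and $c$. The last column gives orders of magnitude in the setting of Theorem~\ref{theo:power}.}\label{tab}
\end{table}

The level and risk guarantees hold for all parameter values in the stated ranges. The exact leading constant is asymptotic in $\eta$, however, and our error terms decay slowly. We have not optimized the universal constants or the choice of $\gamma$, so numerical tuning should help at moderate $\eta$. The sharp constants in Theorem~\ref{theo:main}(a) and Theorem~\ref{theo:power} are not determined here.

\appendix
\section{The cost of the uniform working prior}\label{app:uniform}

The uniform mixture stops at boundaries of square-root shape, whose exit times are known to have heavy tails \cite{breiman}. We give a direct argument.

\begin{proof}[Proof of Proposition~\ref{prop:uniform}(a)]
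Constants may depend here on $b$. The algorithm continues while $\alpha b\le\pi_t<0.8$, and $\alpha b\le0.0025$. Let $S_t=(L_t-bt)/\sqrt{b(1-b)}$. By the central limit theorem, $\pi_t=\Phi(-S_t/\sqrt t)+o(1)$ uniformly in $L_t$. Since $\Phi(0.8)<0.79$ and $\Phi(-2.5)>0.006$, the algorithm does not stop at a large time $t$ if
\begin{equation}\label{eq:window}
-0.8<S_t/\sqrt t<2.5.
\end{equation}

We first check that this window can be reached. We have $\pi_0=b$. A win increases $\pi_t$ by at most $b$, and a loss multiplies it by a factor in $[b,1]$. Consider the path that wins when $\pi_t\le1/2$ and loses otherwise. It keeps $\pi_t$ in $[b/2,0.55]$, so it is never stopped. It visits $(1/2,0.55]$ infinitely often, since winning forever would drive $\pi_t$ to one. Choose a large time $t_0$ of such a visit, so that \eqref{eq:window} holds at $t_0$, and condition on this path up to $t_0$.

Under $\PP_b$, the process
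\[
Z_t=2\sqrt t+1.7S_t-S_t^2/\sqrt t=\sqrt t\,\big(S_t/\sqrt t+0.8\big)\big(2.5-S_t/\sqrt t\big)
\]
is a submartingale. Indeed, its conditional expected increment is at least $2(\sqrt{t+1}-\sqrt t)-1/\sqrt{t+1}\ge0$. Let $\nu$ be the first time after $t_0$ at which $Z_t\le0$, so that $\tau\ge\nu$. The steps of $S_t$ are bounded, and so $|Z_{\min(t,\nu)}|\le C\sqrt\nu$ for $t\ge t_0$. If $\sqrt\nu$ were integrable, optional stopping and dominated convergence would give $0<Z_{t_0}\le\EE_b[Z_\nu]\le0$. As the initial path has positive probability, we conclude that $\EE_b[\sqrt\tau]=\infty$ unconditionally.

Finally, binomial probabilities are at most $C/\sqrt t$, so $W_t^b\le C\sqrt t$. Therefore
\[
\EE_{H_0}[\tau]\ge\sum_{t\ge1}\EE_b[1/W_t^b;\tau>t]\ge\frac1C\sum_{t\ge1}\frac{\PP_b(\tau>t)}{\sqrt t}=\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}(b)]
Let $z=\log(1/(4\epsilon))\ge8$ and $g=\epsilon\alpha$. Suppose the test rejects at time $t$ with $L_t=\ell$, and put $s=t+1$. Then $\Bin(\ell;s,b)\le1-b/\alpha\le\epsilon$. A binomial distribution with integer mean has that mean as its median, so $\Bin(\ell;s,\ell/s)\ge1/2$. It follows that $\ell<sb$, and Lemma~\ref{lem:wald}(b) for a sample of fixed size $s$ gives $s\,d(\ell/s,b)\ge z/2$. By \eqref{eq:kl},
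\[
sb-\ell\ge\tfrac12\sqrt{sbz},\qquad\text{and in particular}\qquad sb\ge z/4.
\]
Let $n=zb/(16g^2)$. If $s\le n$, then $s(b-c)\le sg\le\frac14\sqrt{sbz}$. Also $c\le\frac12\le\frac18\sqrt{sbz}$. A rejection with $s\le n$ therefore requires $tc-L_t\ge\frac18\sqrt{sbz}$.

The maximal form of Chernoff's lower tail bound states that
\[
\PP_c\Big(\max_{t\le m}(tc-L_t)\ge y\Big)\le e^{-y^2/(2mc)}.
\]
Thus, among the times with $s\le n$, a rejection in a given block $s\in[k,2k)$ has probability at most $e^{-z/256}$. At most $Cz$ such blocks cover $[z/(4b),n]$. For small $\epsilon$ we obtain $\PP_c(\tau+1\le n)\le1/2$. Hence $\EE_c[\tau]\ge(n-1)/2$, and $n\ge z/(32\alpha\epsilon^2)$.
\end{proof}

\end{document}
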